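# Task Similarity Makes Meta-Learning Instance-Optimal, at a Price of $\Theta(N/\log^* N)$ Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every meta-learning method embodies a guess about what the tasks share. We determine how much a correct guess is worth. The benchmark is the best meta-learner that observes $N$ tasks and is designed with full knowledge of the task environment, except for the names of the inputs or the orientation of the feature space. For environments that are $\epsilon$-related in Kullback-Leibler (KL) divergence, as defined by Jose and Simeone, a single meta-learner matches this benchmark, to any fixed accuracy, with $N+O(N/\log^*N)$ tasks. Here $\log^*$ is the iterated logarithm. The guarantee holds in every such environment and does not depend on the alphabet size or the dimension. It covers classification over arbitrary alphabets and linear regression with any prior of bounded second moment. For classification we prove a matching lower bound, so the optimal overhead is $\Theta(N/\log^*N)$. Relatedness in Jensen-Shannon (JS) divergence gives no such guarantee: with $m$ training samples per task, $N^{m+1-o(1)}$ tasks are then necessary, essentially as many as with no relatedness at all.

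## I. Introduction

A conventional learner is handed its inductive bias, whereas a meta-learner infers one from earlier tasks [1]. The designer must still decide what is to be inferred: an initialization, a bias vector, a representation, or a set of task clusters. This decision is itself a bias, and a method that suits one environment can waste most of its tasks in another.

Jose and Simeone [2] measure task similarity without positing any shared structure, through the average divergence between the data of two random tasks. They ask how this one number governs the number of tasks required. We take up that question environment by environment: *if we know only that the tasks are similar, how many more tasks do we need than a designer who knows exactly how they are related?*

A designer who also knew the identity of every input could hard-code the Bayes rule and would need no tasks. We therefore require the competing meta-learner to respect the symmetry of the input space. Methods that learn token embeddings from an i.i.d. initialization respect permutations, and ridge regression with a meta-learned bias respects rotations. Subject to this requirement, the competitor may depend on the environment in any way.

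### A. Related Work

The bounds of [2], and other information-theoretic bounds [3], [4], control the meta-generalization gap of a given meta-learner. They do not compare it with the best one. Task complexities are known for prescribed families of representations or hypothesis classes [1], [5], [6]. Lucas et al. [7] prove minimax lower bounds for tasks that are close in KL divergence. Konobeev et al. [8] obtain distribution-dependent bounds for Gaussian environments. In multitask learning under transfer-exponent assumptions, adaptation to unknown relatedness can be impossible [9], [10].

Our benchmark is borrowed from the estimation of a single distribution. There, Orlitsky and Suresh [11] and Valiant and Valiant [12] compete, without extra samples, with an oracle that knows the distribution up to a permutation. These are the closest earlier results. Competitive estimation of conditional distributions is considered in [13], and adaptation to an arbitrary bounded prior on a scalar Poisson mean in [14]. We know of no comparable guarantee for general task environments.

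The proofs use several established ideas: soft covering [15], the chain-rule argument of Yang and Barron [16], a pigeonhole over rapidly growing scales as in regularity lemmas (see [17]), the one-time pad, decoding along a seeded chain as in spatial coupling [18], all-or-nothing transitions [19], and the blowing-up lemma [20].

### B. Main Contributions

We show that KL relatedness suffices for instance-optimal meta-learning (Theorem III.1). We identify the exact order $N/\log^*N$ of the overhead (Theorem III.2). In particular, the guarantee without extra samples in [11], [12] does not extend to meta-learning. Finally, we show that JS relatedness, the other notion in [2], does not suffice (Theorem III.3). The results concern the number of tasks, and the meta-learners are not computationally efficient.

## II. Problem Definition

This section defines the two levels of learning, the benchmark, and task relatedness. Spaces are standard Borel, all choices are measurable, and minimizers may be replaced by near-minimizers. We write $\log^*N$ for the number of times $\log_2$ must be applied to $N$ to reach a value of at most $1$.

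### A. Base-Learner

A task $\tau$ has a data distribution $P_\tau$ on pairs $Z=(X,Y)\in\mathcal X\times\mathcal Y$. Fix $m\ge1$ and put $n=m+1$. An *episode* $S=(Z_1,\dots,Z_n)\sim P_\tau^n$ consists of $m$ training samples and one query. A base-learner is any, possibly randomized, map from $(Z_1,\dots,Z_m,X_n)$ to a prediction. The prediction is scored against $Y_n$ by a known loss with values in $[0,1]$.

### B. Meta-Learner

An environment $\pi$ is the law of a random task $T$, and its episodes have law $P_S=\mathbb E[P_T^n]$. A meta-learner $A$ with $N$ tasks maps $N$ independent episodes to a base-learner. Its *meta-population loss* $\mathcal L(A|\pi)$ is the expected loss of that base-learner on a fresh episode.

### C. Instance-Optimal Benchmark

Let a compact group $G$ act on $\mathcal X$, and hence on episodes and distributions. A meta-learner is *invariant* if the law of its final prediction does not change when the same $g\in G$ is applied to all meta-training and meta-test inputs. The benchmark is
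$$\mathcal L_N^*(\pi)=\inf\{\mathcal L(A|\pi): A\text{ is invariant and uses }N\text{ tasks}\}.$$
The infimum is taken separately for each $\pi$.

In the *symbolic model*, $\mathcal X$ is any finite set, $G$ consists of all its permutations, $\mathcal Y=\{0,1\}$, and the loss is the zero-one loss.

### D. Measures of Task Relatedness

**Definition II.1** ([2]). An environment is *$\epsilon$-KL related* if $\mathbb E[D_{\rm KL}(P_T^m\|P_{T'}^m)]\le\epsilon$ for independent $T,T'\sim\pi$. It is *$\epsilon$-JS related* if the same inequality holds for the JS divergence.

**Definition II.2.** In the symbolic model, $M_{\rm KL}(N,\delta)$ is the least $M$ with the following property. For every finite $\mathcal X$, some meta-learner $A$ with $M$ tasks satisfies $\mathcal L(A|\pi)\le\mathcal L^*_N(\pi)+\delta$ for all $\epsilon$-KL related $\pi$. The quantity $M_{\rm JS}(N,\delta)$ is defined likewise.

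## III. Main Results

The upper bound requires that a few tasks have a short description up to symmetry. Let $G_V$ be the subgroup fixing every point of $V\subseteq\mathcal X$, and let $D_2(P\|Q)=\log\mathbb E_P[dP/dQ]$.

**Assumption III.1.** For a class $\mathfrak E$ of environments, a given $N$, and every integer $K$ with $K_0\le K\le\log\log N$, there is a $G$-invariant set of *regular* $K$-tuples of data distributions such that:

(a) in every $\pi\in\mathfrak E$, $K$ independent tasks form a regular tuple with probability at least $1/2$;

(b) for every set $V$ of $s$ inputs there is a list of at most $\exp(C_0sK\log K+\sqrt N)$ tuples with the following property. For every regular $(P_1,\dots,P_K)$, some $h\in G_V$ and some listed $(Q_1,\dots,Q_K)$ satisfy $D_2(hP_\kappa\|Q_\kappa)\le1/K$ for all $\kappa$.

Section IV verifies this assumption with constants $K_0,C_0$ that do not depend on the alphabet size or the dimension.

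### A. An Instance-Optimal Meta-Learner

**Theorem III.1.** There is a universal constant $C$ such that the following holds for all $\epsilon,\delta>0$ and $N\ge N_0(m,\epsilon,\delta,K_0,C_0)$. Under Assumption III.1, one meta-learner $A$ with at most
$$N+\frac{C\epsilon}{\delta^2}\cdot\frac{N}{\log^*N}$$
tasks satisfies $\mathcal L(A|\pi)\le\mathcal L_N^*(\pi)+\delta$ for every $\epsilon$-KL related $\pi\in\mathfrak E$.

*Proof:* See Appendix A. ∎

Letting $\delta$ decrease slowly with $N$, we find that whatever a tailored invariant method achieves with $N$ tasks is achieved, up to $o(1)$, by one universal method with $(1+o(1))N$ tasks.

To interpret the rate, let $\Lambda(S)$ be the symmetrized KL divergence between the posterior and the prior of the task, given an episode. KL relatedness gives $\mathbb E\Lambda\le2\epsilon$. Episodes with $\Lambda\le a$ are modelled well by $K\approx e^{a^2}$ tasks. Episodes with $\Lambda>K^4$ are so rare that whatever they reveal about those $K$ tasks can be guessed and then validated. Only the band in between is costly. There is room for order $\log^*N$ disjoint bands, so one of them carries information $O(\epsilon/\log^*N)$.

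### B. Optimal Number of Tasks for $\epsilon$-KL and $\epsilon$-JS Related Environments

The iterated logarithm cannot be improved.

**Theorem III.2.** For all $m\ge2$ and $\epsilon>0$ there are $c_1,\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and all large $N$,
$$c_1\frac{N}{\log^*N}\le M_{\rm KL}(N,\delta)-N\le\frac{C\epsilon}{\delta^2}\cdot\frac N{\log^*N}.$$

*Proof:* The upper bound is derived in Section IV-A, and the lower bound in Appendix B. ∎

For fixed small $\delta$, the value of $N$ beyond which a competitive ratio of $1+\eta$ is attainable is therefore a tower of twos of height $\Theta(1/\eta)$.

The hard environment spreads its dissimilarity evenly over order $\log^*N$ bands. Its tasks form a chain of one-time pads, and knowledge of the environment supplies the first key. The last message is worth $\Theta(N/\log^*N)$ extra tasks, which is enough to carry the benchmark across a sharp learning threshold.

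**Theorem III.3.** For all $m\ge1$ and $\epsilon>0$ there are $c_2,C_2,\delta_0>0$ such that, for every $\delta\in(0,\delta_0)$ and all large $N$,
$$c_2\Big(\frac N{\log N}\Big)^{m+1}\le M_{\rm JS}(N,\delta)\le\frac{C_2N^{m+1}}{\delta^2}.$$
The upper bound holds with no relatedness assumption.

*Proof:* See Appendix C. ∎

The two divergences yield bounds of the same form in [2], but they behave very differently here. Because the JS divergence is bounded, it permits a constant fraction of tasks to be arbitrarily dissimilar.

## IV. Examples

### A. Classification over an Arbitrary Alphabet

Consider the symbolic model, first with $|\mathcal X|\le N^3$. Declare every tuple regular, and round each probability $P_\kappa(x,y)$ upward as follows:

- for $x\in V$, to a multiple of $1/(6sK)$;
- for $x\notin V$, to the grid $\{(1+\frac1{3K})^i/(6KN^3):i\ge0\}$.

The total mass becomes at most $1+1/K$. Normalizing gives $Q_\kappa$ with $P_\kappa\le(1+1/K)Q_\kappa$, so $D_2(P_\kappa\|Q_\kappa)\le1/K$.

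On $V$, each $\kappa$ has at most $\binom{6sK+4s}{2s}\le(e(3K+2))^{2s}$ rounded vectors. Off $V$, each input has one of $(O(K\log N))^{2K}=N^{o(1)}$ rounded profiles. Up to $G_V$, only the number of inputs with each profile matters, which leaves $\exp(N^{o(1)})$ possibilities. Thus Assumption III.1 holds for large $N$.

If $|\mathcal X|>N^3$, first map the inputs into $[N^3]$ by a uniformly random function. By data processing, this preserves relatedness. An invariant meta-learner depends only on the labels and on the pattern of equalities among its $n(N+1)$ inputs, and hashing changes this pattern with probability $O(1/N)$. The expected benchmark therefore increases by $O(1/N)$. Theorem III.1 now gives the upper bound of Theorem III.2.

### B. Linear Regression with an Arbitrary Prior

Let $X\sim\mathcal N(0,I_d)$ and $Y|X\sim\mathcal N(w^\top X,1)$, and let $G$ be the orthogonal group. Take any loss in $[0,1]$, such as a rescaling of the truncated quadratic loss in [2]. Let $\mathfrak E$ contain all priors on $w$ with $\mathbb E\|w\|^2\le\rho$. Such an environment is $\epsilon$-KL related with $\epsilon=m\operatorname{tr}\operatorname{Cov}(w)\le m\rho$.

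Call a tuple regular if all $\|w_\kappa\|\le K$. Markov's inequality gives (a) for $K\ge\max\{2,2\rho\}$. An element of $G_V$ moves any tuple into a fixed subspace of dimension at most $s+K$. A $1/K$-net of its ball of radius $K$ gives at most $(3K^2)^{K(s+K)}$ tuples. Since
$$D_2(P_w\|P_{w'})=-\tfrac12\log(1-2\|w-w'\|^2)\le1/K\quad\text{for }\|w-w'\|\le1/K,$$
condition (b) follows.

Hence, uniformly in $d$ and in the prior, one meta-learner with $N+O(N/\log^*N)$ tasks comes within $\delta$ of every rotation-invariant method with $N$ tasks. This includes optimally tuned methods that learn a bias, a subspace or a mixture. We do not prove a matching lower bound for regression.

## Appendix A: Proof of Theorem III.1

We use the following consequence of Hoeffding's lemma throughout. Among $J$ base-learners, the one with the least empirical loss on $\Delta$ fresh episodes has expected loss at most
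$$\text{(least loss among the }J)+\sqrt{\log J/(2\Delta)}.\tag{1}$$
We also need a covering lemma, proved at the end of this appendix.

**Lemma A.1.** Let $\bar r$ be the average of $K$ independent copies of a positive variable $r$ with $\mathbb Er=1$, and let $\Lambda=\mathbb E[(r-1)\log r]$. Then $\mathbb E[-\log\bar r]\le\Lambda$. If $\Lambda\le a$, $a\ge10$ and $K=\lceil e^{a^2}\rceil$, then $\mathbb E[-\log\bar r]\le11/a$.

*Proof of Theorem III.1:* Put $L=\lfloor(\log^*N)/3\rfloor$ and $\Delta=\lceil416\epsilon N/(\delta^2L)\rceil$. Define
$$a_1=L^2,\qquad K_i=\lceil e^{a_i^2}\rceil,\qquad a_{i+1}=K_i^4\qquad(1\le i\le L).$$
For large $N$ we have $\Delta\le N$ and $a_{i+1}\le2^{2^{a_i}}$. Hence $e^{L^4}\le K_i\le\log\log N$ for all $i$.

**The meta-learner.** It draws $g$ from the Haar measure on $G$ and applies it to all inputs. From the first $N+\Delta$ transformed episodes it builds one candidate for each choice of:

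- a value $K\in\{K_1,\dots,K_L\}$;
- a set $H$ of at most $N/K^2$ of these episodes, whose inputs form a set $V$;
- a tuple $(Q_1,\dots,Q_K)$ from the list for $V$;
- an integer $0\le j<N+\Delta-|H|$.

Let $M'=K^{-1}\sum_\kappa Q_\kappa^n$. In the candidate's *working model*, $h$ is Haar on $G_V$ and episodes are i.i.d. from $hM'$. The candidate is the Bayes rule for this model's predictive law, given the first $j$ episodes outside $H$. It is arbitrary where that law is undefined.

The meta-learner selects a candidate using $\Delta$ further episodes. The logarithm of the number of candidates is $O(N\log K_1/K_1+\sqrt N)=o(\Delta)$, so by (1) selection costs $o(1)$. It remains to exhibit a good candidate. Its choice may depend on $\pi$, on $g$, and on the first $N+\Delta$ episodes.

**Step 1: choosing a band.** Let $r_\tau=dP_\tau^n/dP_S$, which exists for almost every $\tau$ by relatedness. Put $\Lambda(S)=\mathbb E_T[(r_T(S)-1)\log r_T(S)]$. By tensorization,
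$$\mathbb E_{P_S}\Lambda=\mathbb E[D_{\rm KL}(P_T^n\|P_{T'}^n)]\le n\epsilon/m\le2\epsilon .$$
Some $i\le L$ therefore has $\mathbb E[\Lambda;\,a_i<\Lambda\le a_{i+1}]\le2\epsilon/L$. Take $K=K_i$. Call an episode *heavy* if $\Lambda>K^4$ before $g$ is applied, and *light* otherwise. The probability $q$ of a heavy episode is at most $2\epsilon/K^4$. Let $P^\circ$ be the law of a light episode.

**Step 2: approximating the light episodes.** Draw $K$ independent tasks with distributions $P_\kappa$, and put $M=K^{-1}\sum_\kappa P_\kappa^n$. Applying Lemma A.1 to each light $S$ gives
$$\mathbb E\,D_{\rm KL}(P^\circ\|M)\le-\log(1-q)+\frac{11/a_i+2\epsilon/L}{1-q}\le\frac{3\epsilon}L .$$
By Assumption III.1(a), we can fix a regular tuple with $D_{\rm KL}(P^\circ\|M)\le6\epsilon/L$.

Suppose that $f\in G$ and $D_2(fP_\kappa\|Q_\kappa)\le1/K$ for all $\kappa$. Joint convexity of $(u,v)\mapsto u^2/v$ gives $D_2(fM\|M')\le n/K$. The Donsker-Varadhan inequality, applied to $\log(d(fM)/dM')$, then gives
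$$D_{\rm KL}(fP^\circ\|M')\le2D_{\rm KL}(P^\circ\|M)+n/K\le13\epsilon/L.\tag{2}$$

**Step 3: conditioning on the heavy episodes.** Let $H$ be the set of heavy episodes. With probability $1-o(1)$ we have $|H|\le N/K^2\le\Delta/2$, and we work on this event. Let $\Gamma$ record $H$ and the episodes in $H$, both before and after $g$ is applied.

Given $\Gamma$, the element $g$ is uniform on a coset $G_Vg_0$. The transformed light episodes $R_1,\dots,R_t$ are then i.i.d. from $gP^\circ$ given $g$. Apply Assumption III.1(b) to $(g_0P_\kappa)_\kappa$ to obtain $h_0\in G_V$ and a listed tuple. Given $\Gamma$, the light episodes can be generated by drawing $h$ from the Haar measure on $G_V$ and then sampling from $hh_0g_0P^\circ$. By convexity and (2), the divergence of their joint law from the working model is at most $26\epsilon N/L$.

Let $t_0$ be the number of light episodes among the first $N$, so that $t-t_0\ge\Delta/2$. By the chain rule, there is $j\in[t_0,t)$, depending on $\Gamma$, for which the true and working predictive laws given $R_1,\dots,R_j$ have expected divergence at most
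$$\frac{52\epsilon N}{L\Delta}\le\frac{\delta^2}8 .$$

**Step 4: comparison with the benchmark.** A light meta-test episode has the same predictive law as $R_{j+1}$. Using the Bayes rule of a wrong law costs at most twice the total variation distance. By Pinsker's inequality, our candidate is therefore within $\delta/2$, on light meta-test episodes, of the best rule that knows $\pi,\Gamma,R_1,\dots,R_j$.

This information includes the first $N$ transformed episodes. So the best such rule is at least as good, on light meta-test episodes, as any invariant meta-learner with $N$ tasks, whose loss is unaffected by $g$. Heavy meta-test episodes contribute $o(1)$. The total excess loss is at most $\delta/2+o(1)$, and $N+2\Delta$ tasks are used. ∎

*Proof of Lemma A.1:* Jensen's inequality and $\mathbb E[r\log r]\ge0$ give $\mathbb E[-\log\bar r]\le\mathbb E[-\log r]\le\Lambda$.

For the second claim, note that $(u-1)\log u\ge\frac14u\log K$ for $u>\sqrt K$. Hence $\mathbb E[r;\,r>\sqrt K]\le4/a$. For each $\kappa$, the variable $K^{-1}\sum_{\kappa'\ne\kappa}r_{\kappa'}\mathbf 1\{r_{\kappa'}\le\sqrt K\}$ has mean at least $1-4.5/a$ and variance at most $K^{-1/2}$. The event $E_\kappa$ that it is below $1-5/a$ thus has probability at most $4a^2K^{-1/2}$. This event is independent of $r_\kappa$ and contains $\{\bar r<1-5/a\}$. Since $\mathbb E(-\log r)_+\le a+1$,
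$$\mathbb E[-\log\bar r]\le\frac{10}a+\frac1K\sum_\kappa\mathbb E[(-\log r_\kappa)_+;E_\kappa]\le\frac{10}a+\frac{4a^2(a+1)}{\sqrt K}\le\frac{11}a .\qquad∎$$

## Appendix B: Proof of the Lower Bound in Theorem III.2

In this appendix logarithms are in base 2, $h_2$ is the binary entropy function, and $n\ge3$. Notation is independent of Appendix A. We fix constants in the order
$$\xi=\tfrac1{100},\quad\zeta,\quad r,\quad\theta,\quad p_*,\quad\gamma_0,\quad\theta',\quad\eta_0 .$$
Given $m$, $\epsilon$ and its predecessors, each is sufficiently small, except for the integer $r$, which is sufficiently large. Then $N\to\infty$. "With high probability" means with probability $1-o(1)$.

### 1) Construction

**Scales.** Put
$$L=2\log^*N+1,\quad\gamma=\frac{\gamma_0}L,\quad\eta=\frac{\eta_0}L,\quad N_\pm=\lfloor(1\pm\eta)N\rfloor,\quad\Phi=\gamma N_- .$$
Let $b_L=\lceil\log N\rceil$, let $b_j=\max\{L^{10},\lceil(\log b_{j+1})^2\rceil\}$ for $1\le j<L$, and let $b_0=1$. Put $K_j=b_{j+1}^4$ for $0\le j<L$.

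Since $b_{j-2}\le\max\{L^{10},\log b_j\}$, we have $L^{10}=b_1\le\dots\le b_L$. For $1\le j<L$ we also have $\log K_j\le4\sqrt{b_j}$ and $2^{b_j}=N^{o(1)}$.

**Inputs.** The set $\mathcal X$ consists of a blank $\perp$, *base headers* $a\in\mathbb F_2^r$, *link headers* $(x,a)\in[K_0]\times\mathbb F_2^r$, and disjoint *layers* $V_0,\dots,V_L$. The blank and the headers always have label $0$. For $j\ge1$, the layer $V_j$ is an ordered set of size $k_j=\lceil\Phi/b_j^2\rceil$. The size $k$ of $V_0$ is fixed below.

**Keys.** Each $v\in V_0$ has a key $c(v)\in\mathbb F_2^r$, and $c_0$ denotes the collection of these keys. For $j\ge1$, give the $i$th symbol $v$ of $V_j$ the position $z=(i-1)/k_j$, and define
$$u_j=\frac{n\Phi}{2k_j},\qquad\varphi_1(z)=1-\Big(1-\frac z2\Big)^m,\qquad\varphi_2(z)=1-\Big(\frac{1-z}2\Big)^m .$$
Note that $\varphi_2\ge1/2$ and $\varphi_2\ge\varphi_1+2^{-m}$. The key $c(v)$ is a binary vector of length
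$$B(v)=\begin{cases}\lceil u_1\varphi_2(z)\rceil,&j=1,\\ \lceil u_j(\varphi_1(z)+\varphi_2(z))\rceil,&j\ge2.\end{cases}$$
Thus $b_j^2/2\le B(v)=O(b_j^2)$ and $\sum_{v\in V_j}B(v)\le2n\Phi$.

For $0\le j<L$ and $x\in[K_j]$, Lemma B.3 will supply a binary matrix $H_{j,x}$ with $b_j$ rows. It acts on keys padded with zeros. The keys are *balanced* if
$$\big|\#\{v\in V':H_{j,x}c(v)=y\}-2^{-b_j}|V'|\big|\le N^{2/3}$$
for all $1\le j<L$, all $x,y$, and all initial segments $V'$ of $V_j$ or $V_{j+1}$. Our prior makes the keys independent and uniform, conditioned on being balanced. The conditioning does not involve $c_0$.

**Tasks.** Before noise, there are three kinds of task.

- *Link $j$*, for $1\le j<L$, has probability $\gamma/b_j$. The task is a uniform pair $(x,y)\in[K_j]\times\mathbb F_2^{b_j}$. A sample chooses $V_j$ or $V_{j+1}$ by a fair coin. Its input is uniform among the $v$ in that layer with $H_{j,x}c(v)=y$, and its label is $0$.
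- *Link $0$* has probability $p_0=2^{-m}\gamma$. The task is a uniform triple $(x,a,s)\in[K_0]\times\mathbb F_2^r\times\mathbb F_2$. With probability $1/2$, a sample is a uniform $v\in V_1$ with label $H_{0,x}c(v)+s$. With probability $\theta'$, it is a uniform $v\in V_0$ with label $\langle a,c(v)\rangle+s$. Otherwise it is the header $(x,a)$.
- *Base* tasks have the remaining probability. With probability $1-p$, such a task is *idle* and always emits $\perp$. Otherwise it is *active* and is a uniform pair $(a,s)\in\mathbb F_2^r\times\mathbb F_2$. With probability $\theta$, its sample is a uniform $v\in V_0$ with label $\langle a,c(v)\rangle+s$, and otherwise it is the header $a$. Lemma B.2 will supply $p\in[(1-\xi)p_*,2p_*]$.

**Noise.** Each sample is independently replaced by a draw from a law $\nu$. The replacement probability is $\beta=p_*^2$ in base tasks and $L^{-3}$ in link tasks. The law $\nu$ is a mixture of uniform laws. It puts weight $1/4$ on the base headers, $1/4$ on $V_0\times\mathbb F_2$, $L^{-3}$ on the link headers, $L^{-3}$ on each $V_j\times\mathbb F_2$ with $j\ge1$, and the rest on $\perp$. An episode is *clean* if no sample is replaced.

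**Ordinary episodes.** An episode is *ordinary* if it comes from a base task, or if it is a clean link-0 episode with all inputs in $V_0$. The second kind looks like an active base episode. The probability $p_{\rm ord}=1-O(\gamma)$ of being ordinary does not depend on $p$, on $k$ or on the keys. Each ordinary episode is a function of $c_0$ and an independent *seed*, which specifies its task, inputs and noise. Finally, put
$$\Delta=\Big\lfloor\frac{\theta'p_0N}{200\,n2^r}\Big\rfloor,\quad t=\lfloor p_{\rm ord}N\rfloor+2\Delta,\quad\lambda_1=\binom n2\theta^2(1-\theta)^{n-2},\quad k=\Big\lfloor\frac{tp_*\lambda_1}r\Big\rfloor .$$
We take $\eta_0$ small enough that $\eta N\le\Delta/2$.

### 2) Three lemmas

A *probe* is a uniform triple $(a,v,v')\in\mathbb F_2^r\times V_0^2$, and its *answer* is $\langle a,c(v)+c(v')\rangle$. For $d:V_0\to\mathbb F_2^r$, let
$$\alpha(d)=\sqrt{\Pr\nolimits_{v,v'}[d(v)=d(v')]}.$$
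An estimate $\hat c$ answers a probe correctly with probability $(1+\alpha(\hat c+c_0)^2)/2$. The following lemmas are proved after the theorem.

**Lemma B.1.** For balanced keys, the environment is $\epsilon$-KL related.

**Lemma B.2.** There is $p\in[(1-\xi)p_*,2p_*]$ for which both of the following hold.

(a) From $t$ ordinary episodes and $N^{3/4}$ bits of advice, which may depend on the keys and seeds, one can compute $\hat c$ with $\alpha(\hat c+c_0)^2\ge1-\xi$ with high probability.

(b) Let $W$ consist of $t-\Delta$ ordinary episodes and a variable $W'$ that is conditionally independent of them given $c_0$. If $I(c_0;W')\le\xi p_*\lambda_1\Delta/2$, then every rule based on $W$ answers a fresh probe incorrectly with probability at least $1/3$.

**Lemma B.3.** The matrices can be chosen so that independent uniform keys are balanced with high probability and both of the following hold.

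(a) Among $N_-$ episodes, each clean episode of a link $j\ge1$ imposes $H_{j,x}c(v_1)=\dots=H_{j,x}c(v_n)$ on its inputs. Given the keys on $V_L$, the number of solutions for the keys on $V_1\cup\dots\cup V_{L-1}$ has expected logarithm $o(\Phi)$.

(b) Let $W'$ have one entry for each of $N_+$ episodes. The entry is either the word "ordinary", or else $j$, $x$, the samples before noise, and $a$ if $j=0$. Then
$$I(c_0;W')\le(n^2\theta'^2+18n\eta_0+o(1))\Phi .$$

### 3) Proof of the theorem

Let $e_1=p\theta(1-\theta)^m$ and $e_2=2p\lambda_1/n$. Before noise, these are the probabilities that a base episode has its query in $V_0$ and has, respectively, zero or one training inputs in $V_0$. All losses below are averaged over the prior.

**Any meta-learner with $N_+$ tasks.** With high probability it receives at most $t-\Delta$ ordinary episodes. Its data can then be simulated from that many ordinary episodes and the variable $W'$ of Lemma B.3(b). Since $\Delta/\Phi$ is asymptotically proportional to $\theta'$, the hypothesis of Lemma B.2(b) holds once $\theta'$ and then $\eta_0$ are small.

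In a clean meta-test episode of the first kind, the query label is a fresh fair bit. In one of the second kind, predicting the label amounts to answering a fresh probe. The loss is therefore at least
$$e_1/2+e_2/3-n\beta-o(1).\tag{3}$$

**The benchmark.** Any procedure becomes invariant if it first applies a uniformly random permutation to $\mathcal X$. We describe a procedure that sees $N_-$ permuted episodes and knows the keys on $V_L$. It also receives advice, which may depend on the permutation and on everything that generated those episodes.

Advice of expected length $o(\Phi)$ costs only $o(1)$ in loss. Indeed, by Markov's inequality the length is $o(\Phi)$ with high probability. We can run the procedure on every advice string up to that length, and apply (1) to the remaining $N-N_-=\Theta(\Phi)$ episodes.

The advice lists the following items.

1. The new names of $\perp$, of the headers, and of the symbols of $V_L$. This takes $O((K_0+k_L)\log N)=o(\Phi)$ bits.
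2. For $1\le j<L$, the unordered set of new names of $V_j$, and the key length of each. This takes $\sum_jO(k_j\log b_j)=o(\Phi)$ bits.
3. The positions of the episodes of links $j\ge1$, with their $j$ and $x$. In expectation this takes $\sum_j(\Phi/b_j)\,O(\sqrt{b_j})=o(\Phi)$ bits.
4. The positions of link episodes that are not clean, and those of base episodes in which noise produced a link header or a symbol of $V_1\cup\dots\cup V_L$. In expectation this takes $O(N\log L/L^2)=o(\Phi)$ bits.
5. The index of the true keys among the solutions in Lemma B.3(a). Items 1–4 allow these solutions to be listed.

The procedure now knows the keys on $V_1$. It can recognize the ordinary episodes and the remaining clean link-0 episodes. It identifies the set of new names of $V_0$ with $V_0$ arbitrarily, which leaves $c_0$ uniform.

A clean link-0 episode whose first three inputs are a header, a symbol of $V_1$, and a symbol $v\in V_0$ reveals the triple $(a,v,\langle a,c(v)\rangle)$. With high probability there are at least $\theta'p_0N/(10\cdot2^r)\ge4n\Delta$ such triples for each $a$. Their symbols $v$ are uniform, and independent of each other, of $c_0$ and of the ordinary episodes. The procedure can thus simulate $4\Delta$ further ordinary episodes exactly, using a new triple for each sample in $V_0$.

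With high probability it already holds $t-4\Delta$ ordinary episodes, so it now has $t$. Adding the advice of Lemma B.2(a) yields $\hat c$.

Suppose the meta-test query is $v'\in V_0$, and the training samples are one pair $(v,y)$ with $v\in V_0$ together with copies of a base header $a$. The procedure then predicts $y+\langle a,\hat c(v)+\hat c(v')\rangle$. It guesses on other queries in $V_0$ and predicts $0$ elsewhere. Hence
$$\mathbb E\,\mathcal L_N^*(\pi)\le e_1/2+\xi e_2/2+pn^3\theta^3+n\beta+o(1).\tag{4}$$

For small $\theta$ and $p_*$, (3) exceeds (4) by at least $e_2/4\ge\delta_0:=p_*\lambda_1/(4n)$. So every meta-learner with $N_+$ tasks has excess loss at least $\delta_0$ for some balanced keys. By Lemma B.1, $M_{\rm KL}(N,\delta)>N_+$ for $\delta<\delta_0$. ∎

### 4) Proof of Lemma B.1

If task $\tau'$ has replacement probability $\beta'$, then $P_{\tau'}\ge\beta'\nu$. Therefore
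$$D_{\rm KL}(P_\tau\|P_{\tau'})\le\log\max(P_\tau/\nu)+\log(1/\beta').$$
The first term is at most $r+3$ for base tasks, $O(\log L)$ for link 0, and $2b_j$ for link $j\ge1$. The divergence vanishes when both tasks are idle, and link tasks have total probability $O(\gamma)$. The average divergence is thus at most
$$4p_*\big(r+3+2\log(1/p_*)\big)+2\gamma_0+o(1)\le\epsilon/m .$$
Tensorization completes the proof. ∎

### 5) Proof of Lemma B.2

**Counting.** For large $r$ and every $\alpha\in[0,1]$,
$$\#\{d:\alpha(d)\ge\alpha\}\le2^{rk(1-\alpha+\zeta)}.\tag{5}$$
To see this, consider the at most $4/\zeta^2$ values that $d$ takes with frequency at least $\zeta^2/4$. Their total frequency $F$ satisfies $\alpha^2\le F^2+\zeta^2/4$, so $F\ge\alpha-\zeta/2$. We can specify $d$ by these values, by $\log(1+4/\zeta^2)$ bits per symbol, and by $r$ further bits for each symbol that takes another value.

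**An overlap gap.** Let $J$ be the number of inputs in $V_0$ before noise. Call an ordinary episode a *pair* if it is clean and $J=2$. Pairs have probability $\lambda=p\lambda_1(1-\beta)^n(1+o(1))\ge p_*\lambda_1/2$. Since $n\ge3$, a pair displays a probe and its answer.

With high probability, $t$ ordinary episodes contain at least $\rho rk$ pairs. Here $\rho=1-2\xi$ throughout the range of $p$, and we may take $\rho=3/2$ at $p=2p_*$.

Let $D_t$ denote the $t$ episodes. Draw keys $c'$ and seeds from their joint posterior given $D_t$. The resampled seeds have the same marginal law as the true ones. So with high probability at most $e=\lceil2n\beta t\rceil$ of them involve a replacement. On that event, $d=c_0+c'$ satisfies $\langle a,d(v)+d(v')\rangle=0$ on all but $e$ of the first $E=\lceil\rho rk\rceil$ true pairs.

For a fixed $d$ with $\alpha(d)=\alpha$, this property has probability at most
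$$\binom Ee2^e\Big(\frac{1+\alpha^2}2\Big)^E\le2^{\zeta rk}\Big(\frac{1+\alpha^2}2\Big)^{\rho rk},$$
because $e/(rk)\to2np_*/\lambda_1$, which is small. By (5), the expected number of such $d$ is at most $2^{rk(\chi_\rho(\alpha)+2\zeta)}$, where
$$\chi_\rho(\alpha)=1-\alpha-\rho\big(1-\log(1+\alpha^2)\big).$$

The function $\chi_\rho$ is convex on $[0,1]$ and vanishes at $1$. Moreover, $\chi_{1-2\xi}(4\xi)\le-2\xi+24\xi^2<0$ and $\chi_{3/2}(0)<0$. There are at most $k^2$ possible values of $\alpha$. For small $\zeta$, a union bound gives, uniformly in $p$,
$$\Pr[4\xi\le\alpha(c_0+c')\le1-\xi/4]=o(1).\tag{6}$$
It also shows that $\psi(p):=\Pr[\alpha(c_0+c')>1-\xi/4]$ tends to $1$ at $p=2p_*$.

**Choosing $p$.** At $p=(1-\xi)p_*$ and for small $\theta$, the sum of $(J-1)_+$ over the $t$ episodes is at most $(1-\xi/2)rk$ with high probability. In each seed with $J\ge1$, replace $s$ by the label of the first $V_0$ sample before noise. The new seeds are still independent of $c_0$. Given them, $D_t$ depends on $c_0$ only through $\sum(J-1)_+$ bits.

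Given also the randomness of the posterior sampler, $c'$ thus takes at most $2^{(1-\xi/2)rk}$ values. By (5),
$$\psi((1-\xi)p_*)\le2^{(\zeta-\xi/4)rk}+o(1)=o(1).$$
Since $\psi$ is continuous, we can choose $p$ with $\psi(p)=\xi$.

**Part (a).** Some deterministic estimator $\hat c(D_t)$ achieves $\alpha(\hat c+c_0)>1-\xi/4$ with probability at least $\xi$. This is an event in the product space of $k$ keys and $t$ seeds. By the bounded differences inequality, a random point of that space is within Hamming distance $N^{2/3}$ of the event with high probability.

With high probability, each symbol of $V_0$ occurs in at most $\log N$ episodes, since its expected count is $O(1)$. The nearby point then changes at most $N^{2/3}\log N$ episodes, and the advice lists these changes. Apply $\hat c$ to the changed data. Restoring the at most $N^{2/3}$ changed keys alters $\alpha^2$ by $o(1)$, which proves (a).

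**Part (b).** Let $\mathsf h(W)$ be the conditional entropy of the answer to a fresh probe, given the probe and $W$. The mean squared posterior bias of this answer given $D_t$ equals $\mathbb E\alpha(c_0+c')^2$. By (6) and $\psi(p)=\xi$, this is at most $2\xi$. The inequality $h_2((1+b)/2)\ge1-b^2$ then gives $\mathsf h(D_t)\ge1-2\xi$.

Let $\iota(W)=I(c_0;R|W)$ for a fresh ordinary episode $R$. We claim that
$$|\iota(W)-\lambda\mathsf h(W)|\le\xi\lambda,\tag{7}$$
and likewise with $D_t$ in place of $W$.

For the upper bound on $\iota$, reveal the seed except for $s$. A pair contributes $\mathsf h(W)$, an episode with $J\le1$ contributes nothing, and any other episode contributes at most $n$ bits. The last case has probability at most $n\beta+pn^3\theta^3+o(1)$.

For the lower bound, reveal whether $R$ is clean, at a cost of at most $h_2(n\beta)$. A clean $R$ shows whether it is a pair, and a pair contributes $\mathsf h(W)$. Both errors are below $\xi\lambda$ for small $\theta$ and $p_*$, which proves (7).

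Now let $R_{1:\Delta}$ extend the episodes in $W$ to $D_t$. Conditional independence given $c_0$ implies
$$\Delta\,\iota(W)\ge I(c_0;R_{1:\Delta}|W)\ge I(c_0;R_{1:\Delta}|D_{t-\Delta})-I(c_0;W')\ge\Delta\big(\iota(D_t)-\xi\lambda\big).$$
With (7), this yields $\mathsf h(W)\ge1-5\xi>h_2(1/3)$. Fano's inequality proves (b). ∎

### 6) Proof of Lemma B.3

**Charges.** Order $V_1\cup\dots\cup V_L$ either *upward*, with $V_1<\dots<V_L$, or *downward*, with $V_L<\dots<V_1$. Keep the order inside each layer in both cases.

In an episode of link $j\ge1$, each sample whose input $v$ strictly exceeds the least input *charges* the rows of $H_{j,x}$ to $v$. In the upward order, each $V_1$ sample of a link-0 episode also charges $H_{0,x}$ to its input. For the downward order we use the clean episodes among $N_-$. For the upward order we use all $N_+$ episodes, before noise.

Let $C(v)$ be the number of rows charged to $v$, with multiplicity. Let $\operatorname{rank}(v)$ be their rank on the first $B(v)$ columns. Once the keys of smaller symbols are fixed, together with the bits $s$ in link 0, the charged equations leave at most
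$$2^{B(v)-\operatorname{rank}(v)}\tag{8}$$
values for $c(v)$.

**A reference law.** Let $Q$ be the law obtained by ignoring the constraint $H_{j,x}c(v)=y$ in links $j\ge1$, and replacing the labels of link-0 samples in $V_0\cup V_1$ by fair bits. Under $Q$, the link episodes do not depend on the keys or the matrices.

Under $Q$, in $N_-$ episodes, a link of index at least $1$ charges a symbol $v\in V_j$ an expected $u_j\varphi_1(z)$ rows if $V_j$ is the earlier of its two layers. It charges $u_j\varphi_2(z)$ rows if $V_j$ is the later one. Link 0 charges $2^{-m}u_1$ rows. By the definition of $B(v)$,
$$\begin{aligned}\mathbb E_QC(v)&\ge(1-nL^{-3})(B(v)-1)&&\text{downward, for }v\notin V_L,\\ \mathbb E_QC(v)&\le(1+3\eta)B(v)&&\text{upward, for all }v.\end{aligned}$$

**Choosing the matrices.** Draw the matrices uniformly at random. For $v\in V_j$, the count $C(v)$ has mean $O(b_j^2)$ and is a sum of independent terms bounded by $nb_j$. Its standard deviation is therefore $O(b_j^{3/2})$. Each link that charges $v$ has at least $b_j^4$ indices $x$, so repeated indices waste $O(1)$ rows in expectation.

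A uniform binary $R\times B$ matrix has expected rank at least $\min\{R,B\}-1$, because its smaller kernel has expected size at most $2$. Hence
$$\mathbb E\operatorname{rank}(v)\ge\min\{\mathbb E_QC(v),B(v)\}-O(b_j^{3/2}).$$
The errors sum to $\sum_jO(k_jb_j^{3/2})=O(\Phi/L^4)$.

With probability $1-o(1)$, every $H_{j,x}$ with $j\ge1$ has rank $b_j$ on its first $\lceil b_j^2/2\rceil$ columns. By Markov's inequality with a factor of 3, we can fix matrices with this property such that
$$\mathbb E_Q\sum_{v\notin V_L}\big(B(v)-\operatorname{rank}(v)\big)=o(\Phi)\quad\text{downward},\tag{9}$$
$$\mathbb E_Q\sum_v\big(C(v)-\operatorname{rank}(v)\big)\le(18n\eta_0+o(1))\Phi\quad\text{upward}.\tag{10}$$
For uniform keys, the values $H_{j,x}c(v)$ are then uniform and independent over $v$. Hoeffding's inequality and a union bound show that the keys are balanced with high probability.

**Passing to the true law.** Fix balanced keys and a symbol $v$. In a link with a given index $x$, a given sample equals $v$ with probability within a factor $1\pm N^{-1/4}$ of its value under $Q$. Given the task, the samples are independent, and each precedes $v$ with probability within $O(N^{-1/4})$ of its value under $Q$. An episode contains $v$ twice with probability at most $N^{-2+o(1)}$.

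Summing over episodes, the law of the charges at $v$ is within total variation distance $N^{-1/4+o(1)}$ of its law under $Q$. Ranks are at most $N^{o(1)}$. Thus $\mathbb E\sum_v\operatorname{rank}(v)$ differs from its value under $Q$ by $o(\Phi)$. Part (a) now follows from (8) and (9), by exposing the keys in downward order.

**Part (b).** We bound the likelihood ratio of $W'$ with respect to $Q$. Given balanced keys, an entry of link $j\ge1$ has ratio at most
$$(1+O(N^{-1/4}))\,2^{mb_j}\,\mathbf 1\{\text{its equations hold}\}.$$
An entry of link 0 with $J$ inputs in $V_0$ and $J'$ inputs in $V_1$ has ratio
$$\frac12\sum_{s\in\mathbb F_2}2^{J+J'}\,\mathbf 1\{V_0\text{ labels agree with }s\}\,\mathbf 1\{V_1\text{ labels agree with }s\}.$$

Let $\Sigma$ be the sum of $mb_j$ over entries of the first kind, plus the sum of $J'$ over entries of the second kind. Multiply the ratios and average over the keys outside $V_0$. Dropping the conditioning on balance costs a factor of at most $2$.

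For each fixed choice of all the bits $s$, (8) in upward order bounds the probability that the charged equations hold by $2^{-\sum_v\operatorname{rank}(v)}$. For each link-0 entry, $\frac12\sum_s2^J\mathbf 1\{V_0\text{ labels agree with }s\}\le2^{(J-1)_+}$. Therefore
$$I(c_0;W')\le\mathbb E\log\frac{P(W'|c_0)}{Q(W')}\le O(N^{3/4})+\mathbb E\Big[\Sigma-\sum_v\operatorname{rank}(v)\Big]+\mathbb E\sum_{\text{link }0}(J-1)_+ .$$

The variable $\Sigma$ has the same law under $P$ and $Q$. It differs from $\sum_vC(v)$ only when an episode repeats its least input, so $\mathbb E\Sigma=\mathbb E_Q\sum_vC(v)+o(\Phi)$. By (10), the middle term is at most $(18n\eta_0+o(1))\Phi$. The last term is at most $N_+p_0\binom n2\theta'^2\le n^2\theta'^2\Phi$. ∎

## Appendix C: Proof of Theorem III.3

**Upper bound.** Let $F$ be the set of inputs in the first $N$ episodes. Given those episodes, the prediction law of an invariant meta-learner depends only on the $G_F$-orbit of $(Z_1,\dots,Z_m,X_n)$. There are at most $(2n(N+1))^n$ orbits, and some deterministic table on the orbits is at least as good as that meta-learner. By (1), $O(N^n/\delta^2)$ further episodes suffice to select a table within $\delta$ of the best one.

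**Lower bound.** Let $q=\lfloor cN/\log N\rfloor$, $p=\min\{1,\epsilon/2\}$ and $\mathcal X=\{\perp\}\cup([n]\times[q])$. With probability $1-p$, the task always emits $(\perp,0)$. Otherwise the task is a uniform $f\in[q]^n$, and it emits the input $(i,f_i)$ with label $y_{f,i}$, for a uniform $i\in[n]$. The average JS divergence is at most $2p\log2\le\epsilon$.

Draw the labels $y_{f,i}$ as independent fair bits. Let $e$ be the probability that the query is not blank and does not occur among the $m$ training inputs. A meta-learner with $M$ tasks has seen a given $f$ with probability at most $M/q^n$. Its average loss is therefore at least $e/2-M/q^n$.

A rule that knows the environment makes no error when the $n$ inputs are distinct, since they determine $f$. It also makes none when the query is blank or repeats a training input. Guessing otherwise, it has loss $e/2-\omega$, where $\omega=p\,n!/(2n^n)$.

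Selecting among all $(nq+1)!$ relabelings of this rule on $N$ episodes, with random tie-breaking, is an invariant meta-learner. By (1), the selection costs at most $\omega/4$ if $c$ is small. Hence, whenever $M\le\omega q^n/4$, some choice of labels gives excess loss at least $\delta_0=\omega/2$. Since $n=m+1$, the lower bound follows. ∎
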